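# The Cost of Strong Reusability for Binary Fuzzy Extractors in the Random Oracle Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fuzzy extractor (FE) turns a noisy reading of a secret into a key and a public helper string. It is *strongly reusable* if it stays secure when many arbitrarily correlated readings are enrolled. For binary sources, the known efficient random oracle schemes with this property correct only a vanishing fraction of errors.

We show that this is unavoidable. Consider any FE on $n$-bit strings that corrects a constant fraction $\tau$ of errors with $q$ oracle queries, almost never fails on a noiseless reading, and has a key too long to guess. A computationally unbounded adversary breaks it from $O(n)$ helper strings and $O(n(q+1)^{1/\tau})$ queries. Each reading in the attack is uniform, and any two are within the error tolerance. For polynomial-time FEs we also rule out black-box security proofs, at the same input length, from any game-based assumption, even with a programmable oracle.

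The exponent is nearly tight. For uniform readings and any $E<1/\tau-1$, we construct an FE against which $q^E$ queries and $\eta$ enrollments give advantage at most $\eta q^{-\Omega(1)}$. For sources whose sufficiently long subsamples have entropy rate $\rho$, both exponents are $(2+o(1))(1-2^{-\rho})/\tau$ as $\tau\to0$.

## I. Introduction

Two parties who hold close readings of a noisy secret, such as two scans of an iris, can agree on a key with one public message. A *fuzzy extractor* (FE) [1] does this with two algorithms. $Gen$ maps a reading $w$ to a key $R$ and a helper string $P$. $Rep$ recovers $R$ from $P$ and any $w'$ with $d(w,w')\le t$. The key must look uniform given $P$. We study $n$-bit readings under Hamming distance and call $\tau=t/n$ the *error rate*.

**Reusability.** A biometric is enrolled with many services, so security must survive repeated runs of $Gen$ on readings $w^1,\dots,w^\eta$. Panja, Jiang and Safavi-Naini [4] classify the definitions along two lines.

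- The readings are either known shifts of one secret (R1.1) or arbitrarily correlated (R1.2).
- The adversary sees either the helper strings alone (R2.1) or also the other keys (R2.2).

Strong reusability is the combination of R1.2 and R2.2. As [4] observes, Boyen's original definition [2] allows general distortion functions, while the constructions for it handle only shifts.

**Known constructions.** Under shifts, a constant error rate is achievable [2], [5]. Under arbitrary correlation, the standard scheme is *sample-then-lock*, due to Canetti et al. [3]. It uses a random oracle to lock the key under many short subsamples of $w$. It permits any polynomial number of enrollments, but it is efficient and superpolynomially secure only when $\tau=o(1)$. The constructions of [4] replace the oracle by an extractor and bound the number of enrollments in advance.

This leaves a basic question. *Can one FE correct a constant fraction of errors and remain secure for any polynomial number of arbitrarily correlated enrollments?*

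### A. Our work

The answer is no in the random oracle model, and we determine how much security is possible instead. Our negative results make no assumption about how the FE works. They need only the following conditions:

- It fails with probability at most $1/2$ within distance $t$.
- It fails with negligible probability on a noiseless reading.
- Its key space is much larger than the cost of the attack.

They also hold with a common random string (CRS), and so they cover robust and reusable FEs.

**An attack on every FE (Theorem 1).** Suppose $Gen$ and $Rep$ make $q$ queries each and $\tau$ is constant. A computationally unbounded adversary gains constant advantage from $O(n)$ helper strings and $O(n(q+1)^{1/\tau})$ queries. It sees no other keys. The readings are affine distortions of one uniform secret, and each is itself uniform.

With $O(n^3)$ helper strings, the adversary gains advantage $\Omega(1/n)$ even if the readings differ in *one fixed bit position*. Together with [3], this shows that polynomially many queries give superpolynomial query security for uniform readings exactly when $\tau=o(1)$.

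**Computational assumptions (Theorem 2).** Since the attack is inefficient, one might hope to block it with an assumption such as LWE or DDH. For polynomial-time FEs with constant $\tau$, we show that no black-box reduction (Definition 4) proves reusability from a game-based assumption, unless that assumption is false. The reduction may observe and program the oracle.

**A nearly matching construction (Theorem 3, Corollary 1).** Say that a scheme has *exponent* $E$ if it withstands about $q^E$ queries. For uniform readings, the best exponent lies between $1/\tau-1$ and $1/\tau$. At $\tau=0.1$ it therefore lies between $9$ and $10$, whereas sample-then-lock has exponent $6.58$.

We also treat the structured sources of [3], [4], whose subsamples have entropy rate $\rho$. Put
$$c_\rho=2(1-2^{-\rho}),\qquad s=\frac{\tau}{1-\tau}.$$
Suppose $\tau<c_\rho/2$, the subsample length $m$ is at least a large constant times $\log q$, and the parameters of Definition 3 satisfy $m+N=q^{o(1)}$ and $m+N=o(n)$. Then the best exponent lies between
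$$\frac{c_\rho-2\sqrt{(1-c_\rho)s}}{s}\qquad\text{and}\qquad\frac{c_\rho}{\tau}.\tag{1}$$
The ratio of these bounds tends to $1$ as $\tau\to0$. In that limit our construction has between $1.44$ and $2$ times as many bits of proven security as sample-then-lock with the same number of locks.

*Overview of the attack.* The adversary first asks every query that $Gen$ is likely to have made. Unless this reveals the key, $Rep$ must still find some query of $Gen$ that the adversary cannot predict. Hypercontractivity forbids this if the reading remains close to uniform given the adversary's view. So the view leaks information about the reading.

Leakage alone is not an attack, since secure single-use FEs also leak. We show that any leakage lets the adversary distinguish, with some bias, two nearby readings $w$ and $w+e$. A correlated source can then spell out an encoding of $w$ through its choices between these two readings.

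### B. Related work

Table I compares the results closest to ours.

| Result | Correlation | Enrollments | Model | Guarantee |
|---|---|---|---|---|
| [2], [5] | shifts | unbounded | IT, RO or Comp | constant $\tau$ |
| [3] | arbitrary | unbounded | RO | exponent $\rho/\log\frac1{1-\tau}$ |
| [4] | arbitrary | fewer than $N/(\ell m)$ | IT | uses $\ell$ subsamples |
| Theorem 3 | arbitrary | unbounded | RO | left side of (1) |
| Theorem 1, Corollary 1 | affine, close | $O(n)$, $O(m+N)$ | IT or RO | attack, right side of (1) |
| Theorem 2 | one bit | $\mathrm{poly}(n)$ | RO with Comp | no black-box proof |

*Table I. IT: information theoretic. RO: random oracle. Comp: computational assumption. "Unbounded" means that the scheme takes no bound on $\eta$ as a parameter.*

Attacks on the reuse of particular sketches appear in [2], [7], and Boyen [2] also gave necessary conditions for information-theoretic reuse. Dodis and Smith [8] showed that information-theoretic error correction must leak Shannon information. Fuller, Reyzin and Smith [9] ruled out one information-theoretic FE for all sources with fuzzy min-entropy. Cachet et al. [10] gave a conditional impossibility for private FEs with auxiliary input. None of these results excludes a strongly reusable random oracle scheme for uniform readings. Over large alphabets, reuse at a constant error rate is possible [6].

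The work closest in method is that of Garg, Gunn and Wang [11]. They combine heavy-query learning with hypercontractivity to rule out pseudorandom codes at constant noise in the random oracle model (see also [12]). There, pseudorandomness directly forbids leakage. Here leakage is allowed and must be converted into an attack. We also obtain nearly matching exponents and cover computational assumptions.

Our first learner follows [13], [14]. The exponent $\tau/(1-\tau)$ for agreement on uniform strings without communication is due to Bogdanov and Mossel [15]. Theorem 2 uses the *simulatable attack* method of Wichs [16], whose barriers for correlated inputs concern the standard model. Our construction combines the locks of [3] with min-wise hashing [17] of Hamming balls, in the spirit of [15], [18].

## II. Background and Definitions

*Notations.* Addition of bit strings is XOR, and $d$ is Hamming distance. We write $w[A]$ for the bits of $w$ at positions $A$. The variable $U$ is uniform on $\{0,1\}^n$ and independent of everything else. A *$\tau$-noisy copy* of $w$ flips each bit independently with probability $\tau$. Throughout, $0<\tau\le1/2$, $s=\tau/(1-\tau)$, and $\log$ is base $2$. Average min-entropy is $\tilde H_\infty(X\mid Y)=-\log\mathbb E_Y\max_x\Pr[X=x\mid Y]$.

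**Probabilistic tools.** We use two standard facts.

- By Hoeffding's inequality, the mean of $\eta$ independent variables in $[-1,1]$ exceeds its expectation by $x$ or more with probability at most $e^{-\eta x^2/2}$. The same bound holds for the lower tail.
- A binomial variable is at most the ceiling of its mean with probability at least $1/2$ [20].

**Lemma 1 (Two-function hypercontractivity [19, Ch. 9–10]).** *Let $U'$ be a $\tau$-noisy copy of $U$. Then $\mathbb E f(U)g(U')\le\|f\|_{2-2\tau}\|g\|_{2-2\tau}$. In particular, for $f,g:\{0,1\}^n\to[0,1]$,*
$$\mathbb E\,f(U)g(U')\le\big(\mathbb Ef(U)\cdot\mathbb Eg(U)\big)^{(1+s)/2}.$$

### A. Fuzzy extractors

The oracle $H$ is a uniformly random function. For fixed parameters, its domain and all coin spaces are finite.

**Definition 1 (Fuzzy extractor).** An $(n,\xi,t,q,\epsilon)$-FE is a pair of randomized algorithms $(Gen,Rep)$, each making at most $q$ queries to $H$. On input $w\in\{0,1\}^n$, $Gen$ outputs $R\in\{0,1\}^\xi$ and $P$. For all $w,w'$ with $d(w,w')\le t$,
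$$\Pr[Rep(w',P)\ne R]\le\epsilon,$$
where the probability is over the coins and $H$. We write $\epsilon_0$ for the largest failure probability when $w'=w$.

The case $q=0$ is the standard model. A CRS independent of $H$ and of the readings is allowed. We include it in every helper string, and conditioning on $H$ includes conditioning on it.

**Definition 2 (Reusability [3], [4]).** Let $(W^1,\dots,W^\eta)$ be jointly distributed readings, independent of $H$. Compute $(R^i,P^i)\leftarrow Gen(W^i)$ with independent coins. For a fixed $j$, an adversary with access to $H$ receives all $P^i$, all $R^i$ with $i\ne j$, and a challenge that is either $R^j$ or uniform. Its *advantage* is the difference between its acceptance probabilities in the two cases. It is *helper-only* if it ignores the keys $R^i$ with $i\neq j$.

**Definition 3 ($(\alpha,m,N)$-source [4]).** $W$ is an $(\alpha,m,N)$-source if $\tilde H_\infty(W[A]\mid W[B],A,B)\ge\alpha$. Here $A$ and $B$ are independent uniform subsets of $[n]$ of sizes $m$ and $N$.

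Every $(\alpha,m,N)$-source is also an $(\alpha,m,0)$-source.

**Assumptions and reductions.** A *game-based assumption* [16] consists of an interactive challenger, possibly inefficient, and a constant $c$. It asserts that no polynomial-size randomized circuit family wins with probability non-negligibly above $c$. This includes all falsifiable assumptions.

**Definition 4 (Black-box reduction).** An *attacker* at length $n$ is a pair of stateless, possibly inefficient functions.

- $Samp$ maps coins to readings $w^1,\dots,w^\eta$. Each reading is uniform, and any two differ in at most one bit.
- $\mathcal A$ is a helper-only adversary. It maps its coins, its input and the oracle answers so far to its next query or its output.

The *size* of the attacker bounds $\eta$, the coin lengths and the number of queries.

A *black-box reduction* provides, for every polynomial $\pi$, a polynomial-time oracle machine $\mathcal R$ and a polynomial $\pi'$ with the following property. For all large $n$ and every attacker at length $n$ with size at most $\pi(n)$ and advantage at least $1/\pi(n)$, the machine $\mathcal R^{Samp,\mathcal A}(1^n)$ wins the game with probability at least $c+1/\pi'(n)$.

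Thus $\mathcal R$ may choose the attacker's coins, rewind it, and answer its oracle queries in any way.

## III. Theorems 1 & 2: Limits on Reusable Fuzzy Extractors

**Theorem 1 (Attack on every FE).** *Consider an $(n,\xi,t,q,\epsilon)$-FE with $1\le t\le n/2$ and $\epsilon\le1/2$. For an integer $1\le r\le n$, put*
$$\tau=t/n,\qquad M=(16(q+1))^{1/\tau},\qquad J=\lceil n/r\rceil,\qquad\eta=2^{15}nJ^2.$$
*There are a string $e$ of weight at most $r$ and affine bijections $\psi_1,\dots,\psi_\eta$ of $\{0,1\}^n$, with $\psi_i(w)\in\{w,w+e\}$, such that the following holds. Against the readings $W^i=\psi_i(U)$, some computationally unbounded helper-only adversary makes at most $\eta M+2q$ queries and has advantage at least*
$$\frac1{32J}-\epsilon_0-2^{-4n}-(M+2)2^{-\xi}.$$

The choices $r=t$ and $r=1$ give the two attacks described in Section I-A.

*Proof outline.* Lemma 3 gives a learner that uses $M$ queries and either finds the key or obtains a view at statistical distance $1/16$ from being independent of the reading. Lemma 4 localizes this dependence to a shift $e$ of small weight. Lemma 5 then recovers the secret from $\eta$ views. Appendix A contains the full proof. ∎

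**Theorem 2 (No black-box proof).** *Consider a polynomial-time family of FEs with $t/n$ bounded below by a positive constant, $\epsilon\le1/2$, negligible $\epsilon_0$ and $\xi=\omega(\log n)$. If its reusability has a black-box reduction (Definition 4) from a game-based assumption, then the assumption is false.*

*Proof outline.* Lemma 6 makes both the learner and the test for leakage efficient. The only inefficient step left in the attack is a search over candidate secrets. When the source encodes its secret with a random function, that search can be restricted to secrets the reduction has itself sampled. The attacker can then be simulated efficiently. See Appendix B. ∎

### A. Structured sources

Sources with lower subsample entropy admit a cheaper attack.

**Corollary 1.** *Fix $0<\rho<1$, $0<\tau<c_\rho/2$ and $E>c_\rho/\tau$. There is a constant $C$ such that the following holds for $m\ge1$, $N\ge0$ and $n\ge C^2(m+N)$. Put $M=(16(q+1))^E$. For every $(n,\xi,\lfloor\tau n\rfloor,q,1/2)$-FE there are $\eta=O(m+N)$ correlated $(\rho m,m,N)$-sources, pairwise within distance $\tau n$, and a computationally unbounded helper-only adversary against them. It makes at most $\eta M+2q$ queries and has advantage at least*
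$$\frac1{64E}-\epsilon_0-(M+2)2^{-\xi}.$$

The proof is in Appendix C.

For $q=0$, the corollary explains the condition $\eta\ell m<N$ in [4]. Fix a constant error rate, let $\epsilon_0$ be small, and let the key be longer than a suitable constant. Then no information-theoretic FE for these sources supports more than $O(m+N)$ enrollments, even if no key is ever revealed.

## IV. Construction 1: A Strongly Reusable Fuzzy Extractor for Structured Sources

Sample-then-lock locks the key under an exact subsample. We take a longer subsample and lock the key under a publicly rounded version of it.

The parameters are a bias $\theta$, a block length $h$ with $(1-\theta)h/2$ an integer, and a number of blocks $J$. Let $\mathcal B(v)$ be the Hamming ball of radius $(1-\theta)h/2$ around $v\in\{0,1\}^h$.

A *seed* $Z$ contains, for each $j\in[J]$, a uniform tuple $A^{(j)}\in[n]^h$ and a uniform ordering of $\{0,1\}^h$, all independent. Define $Y_Z(w)\in\{0,1\}^{Jh}$ block by block. Its $j$th block is the first element of $\mathcal B(w[A^{(j)}])$ in the $j$th ordering.

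**Construction 1.** Let $H$ have $(n+\xi)$-bit outputs.

> $Gen(w)$:
> 1. Choose uniform $R\in\{0,1\}^\xi$ and $\nu\in\{0,1\}^n$, and independent seeds $Z_1,\dots,Z_q$.
> 2. For each $i\in[q]$, set $p_i=H(\nu,i,Y_{Z_i}(w))+(0^n\|R)$.
> 3. Output $R$ and $P=(\nu,(Z_i,p_i)_{i\le q})$.
>
> $Rep(w',P)$:
> 1. Find the first $i$ for which $p_i+H(\nu,i,Y_{Z_i}(w'))$ begins with $0^n$.
> 2. Output the last $\xi$ bits of that string, or $\perp$ if there is no such $i$.

**Theorem 3 (Reusable FE).** *Fix $0<\rho\le1$, $0<\tau<1/2$ and*
$$0<E<\frac{c_\rho-2\sqrt{(1-c_\rho)s}}{s}.$$
*There are positive constants $\theta,h,C,\zeta$ and a choice of $J=O(\log q)$ such that the following holds for all large $q$, all $m\ge C\log q$ and all $n\ge Cm$.*

1. *Construction 1 is an $(n,\xi,\lfloor\tau n\rfloor,q,q^{-\zeta})$-FE that runs in time $q\cdot\mathrm{poly}(n,\xi)$.*
2. *For any $\eta$ arbitrarily correlated $(\rho m,m,0)$-sources, every computationally unbounded adversary with at most $q^E$ queries has advantage at most $\eta q^{-\zeta}$.*

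Uniform readings have $\rho=1$, and the condition then reads $E<1/\tau-1$.

*Proof outline.* Put $I=Jh\theta^2/2$.

*Correctness.* Two close readings round to the same value with probability about $e^{-sI}$. So about $e^{sI}$ locks suffice.

*Reusability.* A rounded value typically has probability at most about $e^{-c_\rho I}$. A moment bound controls the exceptions in all $q$ locks at once, and it accounts for the square-root term. Until the adversary opens a lock, its view is independent of all the readings, so their correlation does not matter. See Appendix D. ∎

## V. Concluding Remarks

For binary sources in the random oracle model, strong reusability at a constant error rate permits only a polynomial gap between the query costs of the honest user and the adversary. We located the exponent to within $1$ for uniform readings, and to first order in $1/\tau$ for structured sources.

Our attacks use adversarially chosen correlations, as the definition allows. They do not address independent re-reading noise, generic groups, ideal obfuscation, or assumptions that quantify over source distributions. Construction 1 has large constants, and we do not claim that it is robust. The exact exponent at fixed $\tau$ remains open.

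## Appendix

### A. Proof of Theorem 1

It is convenient to treat the key as one more query. Extend the domain of $H$ by new points $\star\kappa$, for $\kappa\in\{0,1\}^\xi$, on which $H$ is zero. Whenever $Gen$ or $Rep$ outputs a key $\kappa$, let it finish by querying $\star\kappa$ and ignoring the answer. Each algorithm now makes at most $\bar q=q+1$ queries. An adversary can answer the new points by itself.

A *learner* is a randomized oracle algorithm whose input is a helper string. Its *view* $v$ consists of that input, its coins, and the set $L$ of its queries together with their answers.

In the *basic experiment*, $W$ is uniform, $(R,P)\leftarrow Gen(W)$, and $V$ is the learner's view on input $P$. Let $G$ be the set of queries made by $Gen$, and let $W'$ be a $\tau$-noisy copy of $W$.

**Definition 5 (Probe).** Let $0<\gamma\le1/16$. An *$(M,\gamma)$-probe* is a learner that makes at most $M$ queries, together with an oracle-free function $T(v,w)\in\{0,1\}$. At least one of the following must hold in the basic experiment:

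- (a) $\Pr[\star R\in L]\ge1/16$;
- (b) $\mathbb E\,T(V,W)-\mathbb E\,T(V,U)\ge\gamma$.

Given a view $v$ with helper string $p$, a *simulated run* on $w$ executes $Rep(w,p)$ without the oracle. It answers points of $L$ as recorded in $v$, and it answers other points with fresh, consistent random values. Let $X(v,w)$ be the random set of points outside $L$ that this run queries. Put
$$g_x(w)=\Pr[x\in X(v,w)],\qquad b_x=\mathbb E\,g_x(U).$$
These quantities depend on $v$, and $\sum_xb_x\le\bar q$.

**Lemma 2.** *For any learner, let $\phi$ be the probability that $X(V,W')$ meets $G$, conditioned on $W$, on the transcript of $Gen$, and on $V$. If (a) fails, then $\mathbb E\phi\ge3/16$.*

*Proof.* The distance $d(W,W')$ is binomial with mean $t$, so it is at most $t$ with probability at least $1/2$. The real run $Rep(W',P)$ therefore outputs $R$ with probability at least $1/4$. When it does, it queries $\star R\in G$. Since (a) fails, the real run queries a point of $G\setminus L$ with probability at least $3/16$.

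Condition on $W$ and on the coins, queries and answers of $Gen$ and the learner. The original oracle is still uniform outside $G\cup L$. So the real and simulated runs can be coupled to agree until they first issue a query in $G\setminus L$. They therefore issue such a query with the same probability. ∎

**Lemma 3.** *There is an $(M,1/16)$-probe with $M=(16\bar q)^{1/\tau}$.*

*Proof.* Put $a=(16\bar q)^{-1/s}$. Since $1+1/s=1/\tau$, we have $M=16\bar q/a$.

The learner repeatedly queries the first $x\notin L$ that satisfies $\Pr[x\in G\mid\text{current view}]\ge a$. Call a view *complete* if no such $x$ remains. Each query lies in $G$ with conditional probability at least $a$, and $|G|\le\bar q$. So the expected number of queries until completion is at most $\bar q/a$.

Stop the learner after $\lfloor M\rfloor$ queries. By Markov's inequality, its view is incomplete with probability at most $1/16$. Assume that (a) fails. Lemma 2 then gives
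$$\mathbb E[\phi\cdot\mathbf 1_{V\text{ complete}}]\ge1/8.\tag{2}$$

For each view $v$, put
$$\pi_v(w)=2^n\Pr[W=w\mid V=v],\qquad\Delta_v=\mathbb E\max(\pi_v(U)-1,0).$$
Fix a complete $v$. For $x\notin L$, put
$$f_x(w)=\min(1,\pi_v(w))\cdot\Pr[x\in G\mid V=v,W=w],$$
with $f_x(w)=0$ if $\pi_v(w)=0$. Then $0\le f_x\le1$, and
$$\mathbb Ef_x(U)\le a_x:=\Pr[x\in G\mid V=v]<a,\qquad\sum_xa_x\le\bar q.$$

Split $\pi_v$ as $\max(\pi_v-1,0)+\min(1,\pi_v)$. Bound $\phi$ by $1$ on the first part, and by a union bound over $x$ on the second. With $U'$ a noisy copy of $U$, this gives
$$\mathbb E[\phi\mid V=v]\le\Delta_v+\sum_{x\notin L}\mathbb E\,f_x(U)g_x(U').$$
By Lemma 1 and Hölder's inequality, the last sum is at most
$$\sum_x(a_xb_x)^{\frac{1+s}2}\le a^s\sum_xa_x^{\frac{1-s}2}b_x^{\frac{1+s}2}\le a^s\bar q=\frac1{16}.$$

Comparing with (2) gives $\mathbb E\Delta_V\ge1/16$. Set $T(v,w)=1$ exactly when $\pi_v(w)>1$. The difference in (b) then equals $\mathbb E\Delta_V$. ∎

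**Lemma 4.** *Suppose a probe satisfies (b), and put $\delta=\gamma/J$, where $J=\lceil n/r\rceil$. There are strings $y$ and $e\neq0$, with $e$ of weight at most $r$, such that*
$$D(v,w)=T(v,w+y)-T(v,w+y+e)$$
*satisfies $\mathbb E\,D(V,W)\ge\delta$.*

*Proof.* Partition $[n]$ into $J$ blocks of size at most $r$. Let $Z$ be an independent uniform string, and let $Z^{(j)}$ equal $Z$ on block $j$ and zero elsewhere. The string $W+Z$ is uniform and independent of $V$. So (b) telescopes into
$$\gamma\le\sum_{j=1}^J\mathbb E\Big[T\Big(V,W+\sum_{i<j}Z^{(i)}\Big)-T\Big(V,W+\sum_{i\le j}Z^{(i)}\Big)\Big].$$
For some $j$ and some value of $Z$, the $j$th term is at least $\delta$. Take $y=\sum_{i<j}Z^{(i)}$ and $e=Z^{(j)}$. Since $\delta>0$, we have $e\ne0$. ∎

If the probe satisfies only (a), define $D$ and $\delta$ by the same formulas, with $y=0$ and any $e$ of weight one. In both cases,
$$|D|\le1,\qquad D(v,w+e)=-D(v,w).\tag{3}$$

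**The readings.** Fix a position $j_0$ with $e_{j_0}=1$, and let $\mathcal C=\{c:c_{j_0}=0\}$. Write $\bar w=w+w_{j_0}e$ for the element of $\{w,w+e\}$ that lies in $\mathcal C$. For a function $F:\mathcal C\to\{0,1\}^\eta$, define
$$\psi_i(w)=w+F_i(\bar w)\,e.$$
Each $\psi_i$ is an involution, because $w$ and $w+e$ have the same representative. So if $W$ is uniform, each reading $W^i=\psi_i(W)$ is uniform.

**The adversary $\mathcal A_F$.** It attacks the first key as follows.

> 1. Run the learner independently on each $P^i$, obtaining views $V^1,\dots,V^\eta$.
> 2. For every $c\in\mathcal C$, compute $S(c)=\frac1\eta\sum_i(-1)^{F_i(c)}D(V^i,c)$. Say that $c$ *passes* if $|S(c)|\ge\delta/4$.
> 3. List every $\kappa$ such that $\star\kappa$ was queried in $V^1$. If exactly one $c$ passes, add $Rep(c,P^1)$ and $Rep(c+e,P^1)$ to the list.
> 4. Accept if the challenge is on the list.

This adversary makes at most $\eta M+2q$ queries to the original oracle.

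**Lemma 5.** *Let $\eta\ge128n/\delta^2$, and let $F$ be random with uniform, pairwise independent values. There is a function $\mathrm{err}(F)\ge0$ with $\mathbb E\,\mathrm{err}(F)\le2^{-4n}$ such that, for each $F$, the advantage of $\mathcal A_F$ is at least*
$$\delta/2-\epsilon_0-\mathrm{err}(F)-(M+2)2^{-\xi}.$$

*Proof.* A uniform challenge is on the list with probability at most $(M+2)2^{-\xi}$. If (a) holds, then $R^1$ is on the list with probability at least $1/16\ge\delta/2$, and we take $\mathrm{err}=0$. So assume (b).

Let $\mu(H,c)$ be the expectation of $D(V,w)$ when $w$ is uniform in $\{c,c+e\}$ and $V$ is produced from $w$ under the fixed oracle $H$. By Lemma 4, $\mathbb E\mu(H,\bar W)\ge\delta$. Since $\mu\le1$, the event
$$\mathcal E=\{\mu(H,\bar W)\ge\delta/2\}$$
has probability at least $\delta/2$. This event does not depend on $F$.

*The true candidate.* Condition on $H$ and $W$ satisfying $\mathcal E$. Since $F(\bar W)$ is uniform, the readings are independent and uniform in $\{\bar W,\bar W+e\}$. So the variables $D(V^i,W^i)$ are independent, each with mean $\mu(H,\bar W)$. By (3), their average is $\pm S(\bar W)$. By Hoeffding's inequality, $\bar W$ fails to pass with probability at most $e^{-\eta\delta^2/32}\le e^{-4n}$.

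*The other candidates.* For any fixed views and any $c$, Hoeffding's inequality over a uniform $F(c)$ gives
$$\Pr[c\text{ passes}]\le2e^{-4n}.\tag{4}$$
Given $H$ and $W$, the views depend on $F$ only through $F(\bar W)$. By pairwise independence, (4) applies to each $c\ne\bar W$.

Let $\mathrm{err}(F)$ be the probability, given $F$, that $\mathcal E$ occurs and the set of passing candidates is not $\{\bar W\}$. Since $|\mathcal C|=2^{n-1}$,
$$\mathbb E\,\mathrm{err}(F)\le2^ne^{-4n}\le2^{-4n}.$$
When $\bar W$ alone passes, the list contains $Rep(W^1,P^1)$. The unconditional probability that this value differs from $R^1$ is at most $\epsilon_0$. ∎

To prove Theorem 1, use the probe of Lemma 3. Then $\delta=1/(16J)$ and $128n/\delta^2=\eta$. Apply Lemma 5 to a uniformly random affine map $F$, and fix one with $\mathrm{err}(F)\le2^{-4n}$. The map $w\mapsto\bar w$ is linear, so each $\psi_i$ is affine. ∎

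### B. Proof of Theorem 2

We may assume $t\le n/2$, by lowering $t$ if necessary. We keep the notation of Appendix A. Now $\bar q$ is polynomial in $n$, and $s$ is bounded below by a constant. We enforce the time and query bounds of $Rep$ on all inputs, including malformed ones.

**Lemma 6.** *There is a $(\mathrm{poly}(n),1/(128\bar q))$-probe whose learner and test run in polynomial time.*

*Proof.* Put $K=\lceil(256\bar q^2)^{1/s}\rceil$ and $M_0=256K\bar q^2$.

The learner chooses $j$ uniformly from $\{0,\dots,M_0-1\}$ and performs $j$ rounds. In each round it samples $X(v,U)$, for its current view $v$ and a fresh $U$. It then queries the real oracle on every point of that set.

Imagine that the learner performs all $M_0$ rounds. A round whose set meets $G$ moves a new point of $G$ into $L$, so at most $\bar q$ rounds do this. Round $j+1$ is a fresh simulated run on the output view $V$. Hence
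$$\Pr[X(V,U)\cap G\ne\emptyset]\le\bar q/M_0.\tag{5}$$

The test $T(v,w)$ performs $K+2$ independent simulated runs. Two are on independent $\tau$-noisy copies of $w$, and the other $K$ are on uniform inputs. It accepts if some point outside $L$ is queried in both of the first two runs and in none of the others.

Assume that (a) fails.

*The true reading.* Condition as in Lemma 2. For $x\in G\setminus L$, let $p_x$ be the probability that $x$ is the first point of $G\setminus L$ queried in a simulated run on $W'$. Then $\sum_xp_x=\phi$. So the first two runs share a point of $G\setminus L$ with probability at least $\sum_xp_x^2\ge\phi^2/\bar q$.

Lemma 2 gives $\mathbb E\phi^2\ge1/64$. By (5), the other $K$ runs meet $G\setminus L$ with probability at most $K\bar q/M_0$. Therefore
$$\mathbb E\,T(V,W)\ge\frac1{64\bar q}-\frac1{256\bar q}.$$

*An independent reading.* Fix $v$. Apply Lemma 1 with $g=g_x$ and $f(w)=\mathbb E\,g_x(w')$, where $w'$ is a noisy copy of $w$. Both functions have mean $b_x$. So the first two runs both query $x$ with probability at most $b_x^{1+s}$. Using $z^se^{-z}\le1$ for $z\ge0$, we get
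$$\mathbb E\,T(v,U)\le\sum_xb_x^{1+s}e^{-Kb_x}\le\bar qK^{-s}\le\frac1{256\bar q}.$$

The gap is at least $1/(128\bar q)$. Finally, let the learner draw the test's coins and store them, unused, in its view. Then $T$ is a deterministic function, as Definition 5 requires. ∎

**An inefficient attacker.** Apply Lemmas 4 and 5 to this probe, with $r=1$, $\delta=1/(128\bar qn)$ and $\eta=128n/\delta^2$. Let $F$ be a uniformly random function, and put $Samp_F(w)=(\psi_1(w),\dots,\psi_\eta(w))$.

The attacker $(Samp_F,\mathcal A_F)$ has polynomial size. By Markov's inequality, $\mathrm{err}(F)\le2^{-2n}$ for all but a $2^{-2n}$ fraction of $F$. For those $F$ and all large $n$, the advantage is at least $\delta/4$.

So one polynomial $\pi$ covers all these attackers. Let $\mathcal R$ and $\pi'$ be given by Definition 4. Averaged over $F$, the machine $\mathcal R$ wins the game with probability at least $c+1/\pi'(n)-2^{-2n}$.

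**An efficient simulator.** The simulator holds $y$ and $e$ as advice.

- It answers a call $Samp(w)$ by sampling $F(\bar w)$, if that value has not been sampled already.
- It answers a call to $\mathcal A$ as $\mathcal A_F$ would, except that step 2 considers only candidates $c$ for which $F(c)$ has been sampled.

This takes polynomial time.

Couple the real and simulated executions by using the same $F$. They agree unless, in some call, a candidate that has not yet been sampled passes.

Consider one call in the simulated execution. The views in step 2 are determined by the input of that call. The unsampled values of $F$ are uniform and independent of the execution so far. By (4) and a union bound, some unsampled candidate passes with probability at most $2^{-4n}$. This holds whatever helper strings, coins and oracle answers $\mathcal R$ supplies.

There are polynomially many calls. So $\mathcal R$ and the simulator together form a polynomial-size circuit family that wins with probability at least $c+1/\pi'(n)-2^{-\Omega(n)}$. The assumption is therefore false. ∎

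### C. Proof of Corollary 1

Let $C$ be a large integer, and put
$$k=C(m+N),\qquad b=\Big\lceil\frac{c_\rho n}{k-m-N}\Big\rceil,\qquad t'=\Big\lfloor\frac{\lfloor\tau n\rfloor}b\Big\rfloor.$$
We have $k\ge C$ and $n\ge Ck$. So as $C\to\infty$, uniformly in the other parameters,
$$kb/n\to c_\rho<1,\qquad t'/k\to\tau/c_\rho<1/2.$$
Fix $C$ large enough that $kb\le n$, $1\le t'\le k/2$, $k/t'\le E$ and $2^{-4k}\le1/(192E)$.

Let $\iota:\{0,1\}^k\to\{0,1\}^n$ repeat each bit in a block of length $b$ and pad the result with zeros. We claim that $\iota$ maps a uniform string to a $(\rho m,m,N)$-source.

Given $A$, $B$ and the bits in $B$, the best guess for the bits in $A$ succeeds with probability $2^{-Z}$. Here $Z$ counts the blocks that are met by $A$ and not by $B$. Draw $B$ first, and then draw the elements of $A$ one at a time. Each lands in a block not yet met with conditional probability at least $(k-m-N)b/n\ge c_\rho$. Hence
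$$\mathbb E\,2^{-Z}\le(1-c_\rho/2)^m=2^{-\rho m},$$
which proves the claim.

Composing the given FE with $\iota$ yields a $(k,\xi,t',q,1/2)$-FE whose noiseless error is at most $\epsilon_0$. Apply Theorem 1 to it with $r=t'$. Since $E>2$, we have $J\le E+1\le3E/2$. So $\eta=O(k)$, and
$$\frac1{32J}-2^{-4k}\ge\frac1{48E}-\frac1{192E}=\frac1{64E}.$$
The images of the readings under $\iota$ are $(\rho m,m,N)$-sources, and their pairwise distances are at most $t'b\le\tau n$. ∎

### D. Proof of Theorem 3

**Parameters.** For $\gamma>0$, put
$$\beta=1-c_\rho+2\gamma,\qquad\lambda=\sqrt{(s+4\gamma)/\beta}.$$
By the hypothesis on $E$, we can fix $\gamma$ so small that
$$E(s+2\gamma)+\gamma\le1-\beta-2\lambda\beta.\tag{6}$$
In particular, $c_\rho>2\gamma$.

Next choose a small rational $\theta\in(0,1/4]$, then a large $h$, and finally a large $C$, as required below. Put $k=Jh$ and $I=k\theta^2/2$. Let $J$ be the largest integer with $e^{(s+2\gamma)I}\le q$. Then $q=\Theta(e^{(s+2\gamma)I})$ and $k=O(\log q)$. Since $h$ is constant, the running time is as claimed.

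Let
$$\chi(\theta)=\tfrac{1+\theta}2\ln(1+\theta)+\tfrac{1-\theta}2\ln(1-\theta).$$
Then $\theta^2/2\le\chi(\theta)=\theta^2/2+O(\theta^4)$. We use the standard estimates
$$\frac{2^he^{-h\chi(\theta)}}{h+1}\le\binom h{(1-\theta)h/2}\le|\mathcal B(v)|\le2^he^{-h\chi(\theta)}.\tag{7}$$

**Lemma 7.** *If $d(w,w')\le\tau n$, then $\Pr_Z[Y_Z(w)=Y_Z(w')]\ge e^{-(s+\gamma)I}$.*

*Proof.* Consider one block, with subsamples $v$ and $v'$. Let $D$ be an even integer in $[\tau h,\tau h+2]$. With probability at least $1/2$, we have $d(v,v')\le D$.

In that case, choose $D$ positions that include all the disagreements. Of these, $D_1$ are disagreements and $D_2=D-D_1$ are not. Modify $v$ by flipping

- $\lfloor D_1/2\rfloor$ positions of the first kind,
- $\lfloor D_2/2\rfloor$ positions of the second kind, and
- $((1-\theta)h-D)/2$ of the remaining $h-D$ positions.

Since $D_1$ and $D_2$ have the same parity, every resulting string lies in both $\mathcal B(v)$ and $\mathcal B(v')$. Counting these strings with (7) gives
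$$|\mathcal B(v)\cap\mathcal B(v')|\ge\frac{2^h}{(h+1)^3}\exp\Big(-(h-D)\,\chi\Big(\frac{\theta h}{h-D}\Big)\Big).$$

Under a uniform ordering, two sets have the same first element with probability equal to the size of their intersection divided by the size of their union. So the block agrees with probability at least
$$\frac1{4(h+1)^3}\exp\Big(h\chi(\theta)-(h-D)\,\chi\Big(\frac{\theta h}{h-D}\Big)\Big).$$
As $h\to\infty$, the natural logarithm of this bound, divided by $h$, tends to
$$\chi(\theta)-(1-\tau)\,\chi\Big(\frac\theta{1-\tau}\Big)=-\frac{s\theta^2}2+O(\theta^4).$$
For small $\theta$ and large $h$, the bound is therefore at least $e^{-(s+\gamma)h\theta^2/2}$. The $J$ blocks are independent, so the lemma follows. ∎

Now fix a $(\rho m,m,0)$-source $W$. Let $A=(A_1,\dots,A_k)$ list the positions in a seed. For $y\in\{0,1\}^k$, put
$$\Lambda_w(y)=\prod_{i=1}^k\big(1+\theta(-1)^{y_i+w_{A_i}}\big),\qquad\Lambda(y)=\mathbb E_W\Lambda_W(y).$$
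Both quantities depend on $A$.

**Lemma 8.** *For uniform $A$ and $y$, we have $\mathbb E\,\Lambda(y)^{1+\lambda}\le e^{\lambda(1+\lambda)\beta I}$.*

*Proof.* We first bound the mass of Hamming balls. Put $\sigma=c_\rho/2-\gamma/4$ and take $C\ge8/\gamma$. If $d(w,z)\le\sigma n$, then $w$ and $z$ agree on a random $m$-subset with probability at least
$$(1-\sigma-m/n)^m\ge(2^{-\rho}+\gamma/8)^m.$$
By the source condition, $W$ agrees with a fixed $z$ on such a subset with probability at most $2^{-\rho m}$. So for every $z$,
$$\Pr[d(W,z)\le\sigma n]\le(1+\gamma/8)^{-m}\le\tfrac\gamma2\,2^{-k}.\tag{8}$$
The last step holds for large $C$, because $k=O(\log q)$.

Reveal the pairs $(A_i,y_i)$ in order. Let $\Lambda^{(i)}$ be the expectation over $W$ of the product of the first $i$ factors. Let $\mu$ be the law of $W$ reweighted by the first $i-1$ factors, and put $b(j)=\mathbb E_\mu(-1)^{W_j}$. Then
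$$\Lambda^{(i)}=\Lambda^{(i-1)}\big(1+\theta(-1)^{y_i}b(A_i)\big).$$

The density of $\mu$ relative to the law of $W$ is at most $\big(\frac{1+\theta}{1-\theta}\big)^k\le2^k$. By (8), $\mu$ gives mass at most $\gamma/2$ to every ball of radius $\sigma n$. Let $z$ be the coordinatewise majority under $\mu$. For uniform $j\in[n]$,
$$\mathbb E_j\,b(j)^2\le\mathbb E_j|b(j)|=1-\tfrac2n\,\mathbb E_\mu d(W,z)\le1-2\sigma(1-\gamma/2)\le\beta-\gamma.$$

Choose $\theta$ so small that $(\beta-\gamma)\max_{|u|\le\theta}(1+u)^{\lambda-1}\le\beta$. Apply Taylor's theorem to $(1+u)^{1+\lambda}$. The linear term vanishes on averaging over $y_i$, so
$$\mathbb E_{A_i,y_i}\big(1+\theta(-1)^{y_i}b(A_i)\big)^{1+\lambda}\le1+\lambda(1+\lambda)\beta\theta^2/2.$$
This holds for every history. Multiplying over the $k$ steps proves the lemma. ∎

Put $K=e^{(\beta+2\lambda\beta)I}$. For a given seed, call $y$ *heavy* if $\Lambda(y)>K$, and *light* otherwise.

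**Lemma 9.**

1. *For every seed $Z$ and every light $y$, we have $\Pr_W[Y_Z(W)=y]\le Ke^{-I}$.*
2. *$\Pr_{W,Z}[Y_Z(W)\text{ is heavy}]\le e^{-(s+3\gamma)I}$.*

*Proof.* If $y=Y_Z(w)$, then each block of $y$ lies in the corresponding ball. Hence $\Lambda_w(y)\ge e^{k\chi(\theta)}\ge e^I$. Markov's inequality over $W$ gives the first part.

For fixed $w$ and $A$, the random orderings make $Y_Z(w)$ uniform on the product of the balls. By (7),
$$\Pr[Y_Z(w)=y\mid A]\le(h+1)^J\,2^{-k}\Lambda_w(y).$$
For large $h$, we have $(h+1)^J\le e^{\gamma I}$. Averaging over $W$ and $A$ and applying Lemma 8 gives
$$\mathbb E\,\Lambda(Y_Z(W))^\lambda\le e^{(\gamma+\lambda(1+\lambda)\beta)I}.$$
By Markov's inequality, $Y_Z(W)$ is heavy with probability at most this quantity divided by $K^\lambda$. That ratio is $e^{(\gamma-\lambda^2\beta)I}=e^{-(s+3\gamma)I}$. ∎

Fix $0<\zeta<\gamma/(s+2\gamma)$.

*Correctness.* By Lemma 7, all $q$ rounded values of $w'$ differ from those of $w$ with probability at most
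$$\big(1-e^{-(s+\gamma)I}\big)^q\le\exp(-e^{\gamma I}).$$
Some wrong value passes the zero check with probability at most $q2^{-n}$. For large $C$ and $q$, the sum of these two terms is at most $q^{-\zeta}$.

*Reusability.* Consider an ideal game in which every lock $p_i$, in every enrollment, is an independent uniform string. In this game the adversary has advantage zero, and its entire view is independent of the readings.

Suppose the nonces are distinct. For either value of the challenge, the real and ideal games can then be coupled to agree until the adversary queries one of the $\eta q$ points used by $Gen$. We bound the probability of such a query in the ideal game. For each enrollment, heaviness refers to the marginal law of its own reading.

- By the second part of Lemma 9, some lock has a heavy value with probability at most $\eta qe^{-(s+3\gamma)I}$.
- Each query names at most one lock. Given the adversary's view, the reading for that lock still has its original law. By the first part of Lemma 9, the query finds a light value with probability at most $Ke^{-I}$.

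Adding the probability of a nonce collision, the advantage is at most
$$2\Big(\eta^22^{-n}+\eta qe^{-(s+3\gamma)I}+q^Ee^{-(1-\beta-2\lambda\beta)I}\Big).$$
By (6) and $q=\Theta(e^{(s+2\gamma)I})$, this is $O(\eta^22^{-n}+\eta e^{-\gamma I})$.

We may assume $\eta\le q^\zeta$, since the claim is trivial otherwise. For large $C$ and $q$, the advantage is then at most $\eta q^{-\zeta}$. ∎
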